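\documentclass[11pt,a4paper]{article}

\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\Ups}{\Upsilon}
\newcommand{\ee}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\mathbb I}
\newcommand{\trans}{\mathsf T}

\title{Neural network realization of refinement iterates\\ at width three via invertible shears}
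\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The iterates \(V^nf\) of a refinement operator, started from a compactly supported continuous
piecewise linear seed, are known to have exact ReLU realizations of fixed width and depth \(O(n)\).
The width of these realizations grows with the mask, because the network stores the state vector of
a matrix cascade.

We show that, on the line, width three suffices for every scalar mask and every seed.  The depth is
\(O(n\log n)\) when the mask is algebraic, as it is for all Daubechies wavelets, and
\(O(n^{r+1}\log n)\) when its coefficients have transcendence degree \(r\).  The seed may have
arbitrary real breakpoints and values.  The same bounds hold at width \(d+2\) for every expansive
integer dilation in dimension \(d\).  Three is the least width with this property: for the
quadratic B-spline mask and a hat seed, the optimal depth has order \(n\) at width three and is
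exponential in \(n\) at width two.

The network is assembled from invertible maps with one ReLU each.  It evaluates the matrix cascade
by a balanced product tree held in one real register, and converts the result into the slope of a
shear.  This computation is valid only away from the seams of the lattice cells.  A commutator then
cancels its effect near the seams, so that the realization is exact everywhere.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Background and motivation}

Let \(M\) be an expansive integer \(d\times d\) matrix, and let \((c_j)_{j\in\Z^d}\) be a finitely
supported real mask.  The associated refinement operator is
\begin{equation}
\label{eq:V}
        (Vf)(t)=\sum_{j\in\Z^d}c_jf(Mt-j),\qquad t\in\R^d .
\end{equation}
The binary case is \(d=1\), \(M=2\).  If the seed \(f\) is continuous and piecewise linear (CPwL),
so is \(V^nf\), typically with exponentially many pieces.

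Daubechies et al.\ \cite{refinable} showed that binary iterates are nevertheless outputs of ReLU
networks of width \(C_0\) and depth \(C_1n\).  Our starting point is the version proved by Gantumur
\cite{atlas} with a two-chart selector, in which \(C_0\) and \(C_1\) depend on the mask, a
preserved support window and the seed.  The theorem has been extended to vector-valued and affine
refinement \cite{loop,memory,folding}, to planar dyadic refinement \cite{tensor}, and to
nonstationary matrix masks \cite{liwang}.  The most general form we know is due to Gantumur and
Bolorkhuu \cite{lattice}.  It covers all expansive lattice dilations, stage-dependent matrix masks
and forcing terms, and gives bounded weights in the stationary case.  A second proof, with a study
of how far the storage can be reduced, appears in \cite{periodization}.

These constructions carry a vector of cascade values, or a dual vector, through the hidden layers.
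Its dimension grows with the support of the mask, and so does the width.  It is natural to ask
whether this dependence is necessary.

General results on narrow networks give little here.  Every CPwL function on a cube has an exact
realization of width \(d+3\) \cite{hanin}, and width two suffices on an interval \cite{bournez}.
The depth in these results is governed by the number of affine pieces, which for \(V^nf\) is
exponential in \(n\).  Vardi, Yehudai and Shamir \cite{vys} simulate any network at width
\(\max\{d+2,10\}\), but only approximately, off an exceptional set, and with a depth bound
quadratic in the original depth.  Their exact simulation has exponential depth.

\subsection{Main result and contribution}

We replace the constant \(C_0\) by \(3\), and more generally by \(d+2\).

\begin{theorem}[Main theorem, informal form]
Let \(V\) be as in \eqref{eq:V}, and let \(r\) be the transcendence degree over \(\Q\) of the field
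generated by its mask.  For every compactly supported CPwL seed \(f\), the iterate \(V^nf\) is
realized exactly on \(\R^d\) by a ReLU network of width \(d+2\) and depth \(O(n^{r+1}\log n)\).

In particular, binary iterates with an algebraic mask have exact realizations of width three and
depth \(O(n\log n)\).  At width two, exponential depth may be necessary.
\end{theorem}

The precise statements are Theorem~\ref{thm:main} and Proposition~\ref{prop:lower}.  The case
\(r=0\) includes all rational masks and all Daubechies masks.  In that case the depth is within a
logarithmic factor of the worst-case lower bound of order \(n\), which holds at every fixed width.
We remove the logarithm for B-spline masks, but not in general.  We also give no bound on the
weights.  The theorem therefore improves the width in \cite{refinable,atlas,lattice} at a cost in
depth, and does not contain their linear depth bound.

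The proof has three parts, all carried out with homeomorphisms of \(\R^d\times\R\).  The \(d+1\)
coordinates occupy \(d+1\) neurons, and the remaining neuron evaluates one ReLU per layer.  To
realize a function \(F\), we construct the shear \((x,s)\mapsto(x,s+F(x))\).

The first part removes the discontinuity of the digit choices.  If \(F\) is supported well inside
the lattice cells, it is enough to construct a homeomorphism that agrees with the shear away from
the cell boundaries.  Nothing needs to be known about it elsewhere, because a commutator with a
localized dilation cancels the unknown part.

The second part turns a branching computation on one real number into such a homeomorphism.  The
accumulator \(s\) temporarily records the branches, and the result of the computation appears as
the slope of a shear.

The third part shows that one real register can multiply many pairs of integers in a number of
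steps proportional to their total bit length.  One level of a balanced product tree for the cascade
then takes \(O(n)\) steps when \(r=0\), and there are \(O(\log n)\) levels.

Several ingredients are borrowed.  Residual blocks with one neuron were studied in \cite{lin}.  Bit
extraction goes back to \cite{bmm}, and a whole layer is packed into one number in \cite{vys}.
Recording branches and then undoing the computation is Bennett's method \cite{bennett}; the
residual memory of \cite{memory,lattice} is a related device.  Our folding map is a polygonal
version of Smale's horseshoe \cite{smale}, used in place of the noninvertible folds of
\cite{telgarsky,folding}.  Localization by commutators is standard for groups of homeomorphisms
\cite{epstein}.  Computing a product as a first-order term is in the spirit of approximate bilinear
algorithms \cite{bini}, and product trees and Kronecker substitution are classical
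\cite{bernstein}.  The decomposition of the seed into small translated hats is as in
\cite{refinable,atlas}.

\subsection{Organization}

Section~\ref{sec:prelim} introduces invertible words and the cost of a shear.
Section~\ref{sec:local} proves the localization result, and Section~\ref{sec:programs} uses it to
realize lattice sums whose coefficients are given by a branching program.
Section~\ref{sec:arithmetic} constructs programs for matrix products.  The main theorem is proved
in Section~\ref{sec:main}, and its sharpness is discussed in Section~\ref{sec:optimal}.
Section~\ref{sec:conclusion} lists the questions left open.

\section{Preliminaries}
\label{sec:prelim}

After fixing conventions, we write \(V^nf\) as a lattice sum and introduce the invertible maps from
which the networks are built.

\subsection{Network classes and CPwL maps}

The class \(\Ups_{W,D}(\ReLU;d,N)\) consists of the maps \(\R^d\to\R^N\) computed by fully
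connected ReLU networks with at most \(D\) hidden layers, at most \(W\) neurons in each, and an
affine output layer.  There are no skip connections, and the weights are arbitrary real numbers.

A CPwL map is continuous and affine on each cell of a finite polyhedral subdivision.  We write
\([u]_+=\ReLU(u)\), and \(\ind[\,\cdot\,]\in\{0,1\}\) for the truth value of a condition.  The
maximum norm is \(|\cdot|\), the induced matrix norm is \(\|\cdot\|\), the standard basis vectors
are \(\ee_l\), and \(\one=(1,\ldots,1)\).

A \emph{lattice cube of order \(m\)} is an integer translate of \(\{0,\ldots,2^m-1\}^d\).  We also
fix the two cubes
\[
        Q_0:=[-\tfrac14,\tfrac14]^d,\qquad Q:=[-\tfrac13,\tfrac13]^d .
\]
The integer translates of \(Q\) are pairwise disjoint.

\subsection{The refinement operator and its coefficients}

Throughout, all eigenvalues of \(M\in\Z^{d\times d}\) have modulus greater than one, so that
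\(\|M^{-i}\|\) decays geometrically.  Induction on \(n\) gives
\begin{equation}
\label{eq:lattice-sum}
        (V^nf)(t)=\sum_{k\in\Z^d}a_n(k)f(M^nt-k),
        \qquad
        a_n(k):=\sum_{j_0+Mj_1+\cdots+M^{n-1}j_{n-1}=k}c_{j_0}\cdots c_{j_{n-1}} .
\end{equation}
The sequence \(a_n\) is supported in a lattice cube of order \(O(n)\) containing the origin.  No
hypothesis on a support window will be needed.

\subsection{Invertible words}

An \emph{elementary map} of \(\R^N\) has the form
\[
        z\longmapsto z+v\,[\ell(z)]_+,
        \qquad v\in\R^N,\quad \ell\text{ affine},\quad 1+\nabla\ell\cdot v>0 .
\]
A \emph{word of length \(L\)} is a composition of at most \(L\) elementary maps and any number of
invertible affine maps.  A word in some of the coordinates, extended by the identity in the others,
is again a word.  Products of maps always denote compositions.

\begin{lemma}[Basic properties of words]
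\label{lem:words}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Every word is a homeomorphism, and its inverse is a word of the same length.
\item An increasing CPwL bijection of \(\R\) with \(q\) breakpoints is a word of length \(q\).
\item If \(\nabla\ell\cdot v=0\) and \(\ell\) has no zero on a compact set \(K\), then
\(z\mapsto z+v\,\ind[\ell(z)>0]\) agrees on \(K\) with a word of length \(2\).
\item On any compact set, a word of length \(L\) on \(\R^N\) agrees with a member of
\(\Ups_{N+1,L}(\ReLU;N,N)\).
\end{enumerate}
\end{lemma}

\begin{proof}
The inverse of an elementary map is the elementary map
\(z\mapsto z-(1+\nabla\ell\cdot v)^{-1}v[\ell(z)]_+\), which gives (i).  For (ii), precomposition
with a suitable elementary map removes the last breakpoint and creates no new one.  For (iii), add
\(v[\ell]_+/\varepsilon\) and then subtract \(v[\ell-\varepsilon]_+/\varepsilon\), where
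\(\varepsilon=\min_K|\ell|\).  Neither operation changes \(\ell\).

For (iv), let \(R\) bound all intermediate points arising from the compact set.  The image of such
a point \(z\) under an elementary map is an affine function of the \(N+1\) neurons
\([z_1+R]_+,\ldots,[z_N+R]_+,[\ell(z)]_+\).  Affine maps are absorbed into the weights.
\end{proof}

We use the theorem of Wang and Sun \cite{wangsun} in the following weak form: every CPwL function
on \(\R^d\) is a finite linear combination of maxima of finitely many affine functions.  The
reduction in the next proof is also known \cite{wangsun,arity}.

\begin{lemma}[Coordinates of words]
\label{lem:span}
Every CPwL function on \(\R^d\) is a finite linear combination of first coordinates of words on
\(\R^d\).
\end{lemma}

\begin{proof}
It suffices to treat \(m_I:=\max_{i\in I}\ell_i\), with \(I\) finite and the \(\ell_i\) affine.
Suppose that the gradients are affinely dependent.  Then there is \(\gamma\ne0\) with
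\(\sum\gamma_i=0\) such that \(\sum\gamma_i\ell_i\) is a nonnegative constant.  The set
\(B=\{i:\gamma_i<0\}\) is nonempty and proper, and \(m_{I\setminus B}\ge\min_{i\in B}\ell_i\)
everywhere.  By inclusion--exclusion,
\[
        m_{I\setminus B}
        =\min_{i\in B}m_{(I\setminus B)\cup\{i\}}
        =\sum_{\varnothing\ne B'\subset B}(-1)^{|B'|+1}m_{(I\setminus B)\cup B'} .
\]
The term \(B'=B\) is \(\pm m_I\), so \(m_I\) is a combination of maxima over smaller sets.

We may thus assume that the gradients of \(\ell_0,\ldots,\ell_q\) are affinely independent.  An
affine function is a difference of two nonconstant ones, which settles \(q=0\).  For \(q\ge1\), the
functions \(v_i=\ell_i-\ell_0\) are the first \(q\) coordinates of an invertible affine map, and
\(m_I=\ell_0+[p]_+\) with \(p=\max_iv_i\).  The map
\[
        (v_1,v_i)\longmapsto\bigl(v_1+[v_i-v_1]_+,\ v_i-v_1\bigr)
\]
is a word.  Applying it for \(i=2,\ldots,q\) makes \(p\) the first coordinate of a word.  One more
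elementary map does the same for \(p+[p]_+\), and \([p]_+\) is the difference of these two.
\end{proof}

\subsection{Shears and their cost}

Let \(X\subset\R^d\) be closed and \(\psi:X\to\R\) continuous.  The \emph{shear} of \(\psi\) is
\[
        Y_\psi(x,s):=(x,s+\psi(x)),\qquad (x,s)\in X\times\R .
\]
Define \(\cost_X(\psi)\) as the least \(L\) such that, on every compact \(K\subset X\times\R\), the
shear \(Y_\psi\) agrees with some word of length \(L\) on \(\R^{d+1}\).  The word may depend on
\(K\), but its length may not.  The cost is infinite if there is no such \(L\).  We omit the
subscript when \(X=\R^d\).

\begin{lemma}[Rules for the cost]
\label{lem:cost}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item For \(\alpha,\alpha'\in\R\), we have
\(\cost_X(\alpha\psi+\alpha'\psi')\le\cost_X(\psi)+\cost_X(\psi')\).
\item Let \(\psi\) and \(\psi'\) be defined on \(X\) and \(X'\).  Suppose that for every compact
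\(K\subset X\times\R\) there is a word \(\Phi\) of length \(L\) with \(\Phi(K)\subset X'\times\R\)
and \(\Phi Y_\psi=Y_{\psi'}\Phi\) on \(K\).  Then \(\cost_X(\psi)\le\cost_{X'}(\psi')+2L\).
\item Invertible affine changes of \(x\) preserve \(\cost\), and every CPwL function on \(\R^d\)
has finite cost.
\item If \(F:\R^d\to\R\) has compact support and \(\cost(F)\le L\), then
\(F\in\Ups_{d+2,L+2}(\ReLU;d,1)\).
\end{enumerate}
\end{lemma}

\begin{proof}
Shears add under composition, and conjugation by \(s\mapsto\alpha s\), \(\alpha\ne0\), turns
\(Y_\psi\) into \(Y_{\alpha\psi}\).  This proves (i).  In (ii), if the word \(U\) agrees with
\(Y_{\psi'}\) on \(\Phi(K)\), then \(\Phi^{-1}U\Phi\) agrees with \(Y_\psi\) on \(K\).  Taking
\(\Phi=P\times\id\) gives \(\cost(\psi\circ P)\le\cost(\psi)+2L\) for a word \(P\) of length \(L\)
on \(\R^d\).  Since affine functions have cost zero, (iii) follows from Lemma~\ref{lem:span}.

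For (iv), choose \(R\) with \(\supp F\subset(-R,R)^d\).  Two layers of width \(d\) compute the
clamp \(\bar x_l=R-[2R-[x_l+R]_+]_+\), and \(F(\bar x)=F(x)\) for all \(x\in\R^d\).  Apply
Lemma~\ref{lem:words}(iv) to a word that agrees with \(Y_F\) on \([-R,R]^d\times\{0\}\), and output
the last coordinate.
\end{proof}

\section{Localization by a commutator}
\label{sec:local}

Let \(\Lambda\) be a lattice cube of order \(m\).  This section shows that, for a function
supported in \(\Lambda+Q_0\), a word that is correct over \(\Lambda+Q\) can be converted into one
that is correct over all of \(\R^d\).  The conversion needs one auxiliary function, a periodized
plateau, which we build by repeated folding.  By translation, we assume in this section that
\(\Lambda=\{0,\ldots,2^m-1\}^d\).

\subsection{A polygonal horseshoe}

\begin{lemma}[Invertible folding]
\label{lem:horseshoe}
For \(0<\mu<R\), there are a word \(\Phi=(\Phi_1,\Phi_2)\) of length \(9\) on \(\R^2\) and a
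number \(\gamma\) such that, for \(|\xi|,|s|\le R\),
\[
\begin{aligned}
        \Phi(\xi,s)&=(\xi,s) &&\text{if }\xi\le-\mu,\\
        \Phi(\xi,s)&=(-\xi,\gamma-s) &&\text{if }\xi\ge\mu,\\
        \Phi_1(\xi,s)&>-\mu &&\text{if }|\xi|<\mu .
\end{aligned}
\]
\end{lemma}

\begin{proof}
Let \(\Phi^0\) be the word of length \(5\) given by the successive assignments
\[
\begin{aligned}
        s&\leftarrow s+2[\xi]_+,\\
        \xi&\leftarrow\xi-2[s-2]_+,\\
        (\xi,s)&\leftarrow(\xi,s)+(2,-2)\,[-3-\xi-s]_+,\\
        \xi&\leftarrow\xi+17[s-1]_+-17[s-2]_+ .
\end{aligned}
\]
Suppose that \(|s|\) is small.  For \(-2\le\xi\le-\frac12\), all brackets vanish and \(\Phi^0\) is
the identity.  For \(\frac{15}2\le\xi\le9\), all brackets are positive, and the successive images
are
\[
        (\xi,s+2\xi),\qquad(4-3\xi-2s,\,s+2\xi),\qquad(-10-\xi,\,14-s),\qquad(7-\xi,\,14-s).
\]
The first coordinate of \(\Phi^0(\xi,0)\) is at least \(\xi\) on \([-\frac12,1]\), equals
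\(21-3\xi\) on \([1,7]\), and equals \(7-\xi\) on \([7,\frac{15}2]\).  It is therefore at least
\(-\frac12\) on \([-\frac12,\frac{15}2]\).  By uniform continuity there is \(\sigma>0\) such that,
for \(|s|\le\sigma\), the two formulas above hold and \(\Phi^0_1(\xi,s)>-1\) whenever
\(-1<\xi<8\).

Let \(\chi\) be the increasing CPwL bijection, with breakpoints only at \(\pm\mu\), that sends
\(-R,-\mu,\mu,R\) to \(-2,-1,8,9\).  Then \(\chi(-\xi)=7-\chi(\xi)\).  The map
\(G(\xi,s)=(\chi(\xi),\sigma s/R)\) is a word of length \(2\), and \(\Phi=G^{-1}\Phi^0G\) has the
stated properties with \(\gamma=14R/\sigma\).
\end{proof}

\subsection{The periodized plateau}

The function \(\beta(x):=\min\{1,[4-12|x|]_+\}\) equals one on \(Q_0\), vanishes outside the
interior of \(Q\), and is even in each coordinate.  Set
\[
        H(x):=\sum_{k\in\Lambda}(-1)^{k_1+\cdots+k_d}\beta(x-k).
\]

\begin{lemma}[Cost of the plateau]
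\label{lem:plateau}
We have \(\cost(H)\le\cost(\beta)+18dm\).
\end{lemma}

\begin{proof}
Let \(x^*\) be the reflection of \(x\) in the hyperplane \(x_l=\theta\).  Suppose that \(\psi\)
vanishes for \(x_l\ge\theta-\frac16\), and put \(\widetilde\psi(x)=\psi(x)-\psi(x^*)\).  We claim
that
\begin{equation}
\label{eq:fold}
        \cost(\widetilde\psi)\le\cost(\psi)+18 .
\end{equation}
Given a compact set \(K\), apply Lemma~\ref{lem:horseshoe} in the variables \(\xi=x_l-\theta\) and
\(s\), with \(\mu=\frac16\) and with \(R\) so large that \(|\xi|,|s|\le R\) on
\(K\cup Y_{\widetilde\psi}K\).  Compare \(\Phi Y_{\widetilde\psi}\) and \(Y_\psi\Phi\) at
\((x,s)\in K\).  If \(\xi\le-\mu\), both equal \((x,s+\psi(x))\).  If \(\xi\ge\mu\), both equal
\((x^*,\gamma-s+\psi(x^*))\).  If \(|\xi|<\mu\), then \(\widetilde\psi(x)=0\) and \(Y_\psi\) fixes
\(\Phi(x,s)\), so both equal \(\Phi(x,s)\).  Lemma~\ref{lem:cost}(ii) gives \eqref{eq:fold}.

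Start from \(\beta\), and in each coordinate in turn apply \eqref{eq:fold} with
\(\theta=2^i-\frac12\) for \(i=0,\ldots,m-1\).  Before this fold the centers satisfy
\(0\le k_l<2^i\), so the support condition holds.  The reflection sends \(k_l\) to
\(2^{i+1}-1-k_l\), which has the opposite parity.  After \(dm\) folds we obtain \(H\).
\end{proof}

\subsection{Extension by zero}

\begin{proposition}[Removal of the seams]
\label{prop:extension}
If \(F:\R^d\to\R\) is continuous and vanishes outside \(\Lambda+Q_0\), then
\[
        \cost(F)\le2\cost_{\Lambda+Q}(F)+C_d(m+1),
\]
where \(C_d\) depends only on \(d\).
\end{proposition}

\begin{proof}
Fix a compact set \(K\subset\R^d\times[-R,R]\), where \(R>0\), and put \(A=R+\|F\|_\infty\).  Let
\(\varphi\) be the odd increasing CPwL bijection of \(\R\) that is the identity on \([0,5A]\) and
on \([11A,\infty)\), satisfies
\[
        \varphi(8A+s)=8A+2s\qquad(|s|\le A),
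\]
and is affine on \([5A,7A]\) and on \([9A,11A]\).  Acting on the last coordinate, it is a word of
length \(8\).  Define a homeomorphism of \(\R^{d+1}\) by
\[
        S:=\varphi^{-1}\,Y_{-8AH}\,\varphi\,Y_{8AH}.
\]
It preserves \(x\).  It fixes \((x,s)\) if \(H(x)=0\), and also if \(|s|>19A\), because
\(|H|\le1\).  Thus \(S\) is the identity outside
\[
        B:=(\Lambda+Q)\times[-19A,19A],
\]
and in particular \(S(B)=B\).  Since \(H=\pm1\) on \(\Lambda+Q_0\), we also have
\begin{equation}
\label{eq:dilation}
        S(x,s)=(x,2s),\qquad x\in\Lambda+Q_0,\quad|s|\le A .
\end{equation}

Let \(U\) be a word of length \(\cost_{\Lambda+Q}(F)\) that agrees with \(Y_F\) on \(B\).  Then
\begin{equation}
\label{eq:conjugates}
        US^{-1}U^{-1}=Y_FS^{-1}Y_F^{-1}\qquad\text{on all of }\R^{d+1}.
\end{equation}
Indeed, the two sides agree on \(U(B)=Y_F(B)\), and both are the identity off this set because
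\(U\) and \(Y_F\) are bijections.

Now evaluate \(SY_FS^{-1}Y_F^{-1}\) at \((x,s)\in K\).  If \(x\notin\Lambda+Q_0\), then \(F(x)=0\)
and the point is fixed.  If \(x\in\Lambda+Q_0\), then by \eqref{eq:dilation} the last coordinate
becomes successively
\[
        s-F(x),\qquad\tfrac12\bigl(s-F(x)\bigr),\qquad\tfrac12\bigl(s+F(x)\bigr),\qquad s+F(x).
\]
Together with \eqref{eq:conjugates}, this shows that \(SUS^{-1}U^{-1}=Y_F\) on \(K\).

The composition \(SUS^{-1}U^{-1}\) contains four factors \(Y_{\pm8AH}\).  For inputs in \(K\), each
is evaluated on a compact set, where we replace it by a word of length \(\cost(H)\).  The result is
a word of length \(2\cost_{\Lambda+Q}(F)+4\cost(H)+32\).  Lemmas~\ref{lem:plateau}
and~\ref{lem:cost}(iii) finish the proof.
\end{proof}

\section{Branching programs and lattice sums}
\label{sec:programs}

By Proposition~\ref{prop:extension}, we may now use discontinuous tests, provided that they stay
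away from the sets on which we work.  This section reduces the realization of a lattice sum to a
computation of its coefficients with such tests.

\subsection{Programs and branch records}

A \emph{step} on \(\R^N\) is a map
\[
        g(x)=\alpha_bx+v_b,\qquad b=\ind[\ell(x)>0],
\]
where \(\ell\) is affine, \(\alpha_0,\alpha_1>0\) and \(v_0,v_1\in\R^N\).  It need not be
continuous or injective.  A \emph{program of length \(T\)} is a sequence of \(T\) steps.  Running
it from \(x\) produces an output and \emph{branch bits} \(b_1(x),\ldots,b_T(x)\).  The program is
\emph{regular} on a compact set \(X\) if no test function \(\ell\) vanishes at the point where it
is evaluated, for any input in \(X\).  Near each point of \(X\), the branch bits are then constant
and the output is affine.

We use two kinds of programs.  In a \emph{translation program}, all factors \(\alpha_b\) equal one.
In a \emph{scalar program}, \(N=1\) and every test has the form \(y>\theta\).  When we specify only
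the branch \(b=1\) of a step, the other branch is the identity.  An unconditional increasing affine
map of \(\R\) is a step with two equal branches and a remote threshold.

\begin{lemma}[Recording the branches]
\label{lem:record}
Let a translation program of length \(T\) on \(\R^N\), with output \(g\), be regular on a compact
set \(X\).  For every \(R>0\), there is a word \(E\) of length \(4T\) on \(\R^{N+1}\) such that
\[
        E(x,s)=\Bigl(g(x),\ s+R\sum_{i=1}^T4^ib_i(x)\Bigr),\qquad x\in X,\quad|s|\le R .
\]
\end{lemma}

\begin{proof}
Before step \(i\), the last coordinate has modulus at most \(R(1+4+\cdots+4^{i-1})<4^iR/3\).  Add
\(4^iRb_i\) to it, using Lemma~\ref{lem:words}(iii).  It is now greater than \(4^iR/2\) if
\(b_i=1\), and smaller than \(4^iR/2\) if \(b_i=0\).  A second use of Lemma~\ref{lem:words}(iii),
with this test, adds \((v_1-v_0)b_i\) to \(x\).  The remaining translation by \(v_0\) is affine.
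\end{proof}

\subsection{The slope readout}

Let \(X\subset\R\) be finite.  A function \(\lambda:X\to\R\) is \emph{readable in \(T\) steps} if
there are a scalar program of length at most \(T\), regular on \(X\), and real numbers
\(\omega_i\) such that
\begin{equation}
\label{eq:readable}
        \lambda(y)=\omega_0+\sum_{i\ge1}\omega_ib_i(y),\qquad y\in X .
\end{equation}
The next lemma multiplies such a function by a continuous variable, without an extra register.

\begin{lemma}[Readable functions are slopes]
\label{lem:slope}
Suppose that \(\lambda:X\to\R\) is readable in \(T\) steps.  For all sufficiently small \(\eta>0\),
there is a function \(\Psi\) on \(I=X+[-\eta,\eta]\) such that \(\cost_I(\Psi)\le13T\) and
\[
        \Psi(y+u)=\Psi(y)+\lambda(y)u,\qquad y\in X,\quad|u|\le\eta .
\]
\end{lemma}

\begin{proof}
For small \(\eta\), the program is regular on \(X+[-\eta,\eta]\).  It is therefore enough to prove
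the following claim.  If a scalar program of length \(T\) is regular on a finite union \(I\) of
nondegenerate compact intervals, then there is \(\Psi\) with \(\cost_I(\Psi)\le13T\) that is affine
with slope \(\omega_0+\sum_{i\ge1}\omega_ib_i\) on each component of \(I\).

For \(T=0\), take \(\Psi(y)=\omega_0y\).  For \(T\ge1\), let \(g(y)=\alpha_by+v_b\), with
\(b=\ind[y>\theta]\), be the first step.  By induction, choose \(\Psi'\) on \(g(I)\) for the
remaining steps and the weights \(\omega_0,\omega_2,\ldots,\omega_T\).  Put
\[
        \Psi_1(y):=\alpha_b^{-1}\Psi'(g(y)),
        \qquad
        \Psi(y):=\Psi_1(y)+\omega_1[y-\theta]_+ .
\]
This function has the required slopes, and its second term has cost at most one.

To estimate the cost of \(\Psi_1\), fix \(R>0\) and apply three words to
\((y,s)\in I\times[-R,R]\).  First replace \(y\) by \(\theta+\alpha_b(y-\theta)\).  This is an
increasing CPwL map with at most one breakpoint.  It preserves the sign of \(y-\theta\), and its
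value differs from \(g(y)\) by a constant depending only on \(b\).  Next apply
Lemma~\ref{lem:record} to this conditional translation, obtaining \((g(y),s')\) with
\(s'=s+4Rb\).  Finally replace \(s'\) by \(2R+\alpha_b(s'-2R)\).  Since \(b=\ind[s'>2R]\), this is
again an increasing CPwL map with at most one breakpoint.

The composition is a word \(\Phi\) of length \(6\) with
\[
        \Phi(y,s)=\bigl(g(y),\,\alpha_bs+\gamma_b\bigr)\qquad\text{on }I\times[-R,R],
\]
for two constants \(\gamma_0,\gamma_1\).  If \(K\cup Y_{\Psi_1}K\subset I\times[-R,R]\), it follows
that \(\Phi Y_{\Psi_1}=Y_{\Psi'}\Phi\) on \(K\).  Lemma~\ref{lem:cost}(ii) yields
\(\cost_I(\Psi_1)\le13(T-1)+12\), which proves the claim.
\end{proof}

\subsection{Network realization of lattice sums}

An \emph{address} for a lattice cube \(\Lambda\) is a translation program on \(\R^d\) that is
regular on \(\Lambda\) and sends every point of \(\Lambda\) to \(0\).  If its length is \(T_0\),
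its \emph{code} is the integer
\[
        \kappa(k):=\sum_{i=1}^{T_0}2^{T_0-i}b_i(k),\qquad k\in\Lambda .
\]
The basic example is the \emph{binary address} of \(\{0,\ldots,2^m-1\}^d\).  For each coordinate
\(l\) and for \(i=m-1,\ldots,0\), it subtracts \(2^i\ee_l\) if \(x_l>2^i-\frac12\).  This program
is regular on \(\Lambda+Q\).  For \(u\in Q\), it sends \(k+u\) to \(u\), with branch bits
independent of \(u\).

\begin{theorem}[Lattice sums with readable coefficients]
\label{thm:lattice}
For every compactly supported CPwL function \(f:\R^d\to\R\), there is a constant \(C_f\) with the
following property.  Let \(\Lambda\) be a lattice cube of order \(m\) with an address of length
\(T_0\) and code \(\kappa\), and let \(\lambda:\kappa(\Lambda)\to\R\) be readable in \(T_1\) steps.
Then
\[
        \cost\Bigl(\sum_{k\in\Lambda}\lambda(\kappa(k))\,f(\cdot-k)\Bigr)
        \le C_f\,(1+m+T_0+T_1).
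\]
\end{theorem}

\begin{proof}
Write \(\lambda_k=\lambda(\kappa(k))\).  Choose \(\eta\le\frac13\), \(I\) and \(\Psi\) as in
Lemma~\ref{lem:slope}, with \(\eta\) so small that the address is regular on
\(\Lambda+[-\eta,\eta]^d\).

\emph{Step 1: coordinates of words.}
Let \(P\) be a word of length \(L\) on \(\R^d\), with first coordinate \(p\).  Choose
\(\varepsilon>0\) with \(\varepsilon|P(u)|\le\eta\) on \(Q\).  For a given \(R\), apply
Lemma~\ref{lem:record} to three programs.  The first is the binary address, preceded by the affine
translation taking \(\Lambda\) to \(\{0,\ldots,2^m-1\}^d\).  The second is the given address.  The
third subtracts \(2^i\ee_1\) if \(x_1>2^i-\frac12\), for \(i=T_0-1,\ldots,0\).  We obtain words
such that, for \(k\in\Lambda\), \(u\in Q\), \(|v|\le\eta\) and \(|s|\le R\),
\[
\begin{aligned}
        E_1(k+u,s)&=(u,s+\sigma_1(k)),\\
        E_2(k+v,s)&=(v,s+\sigma_2(k)),\\
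        E_3(\kappa(k)\ee_1+v,s)&=(v,s+\sigma_2(k)).
\end{aligned}
\]
The same record \(\sigma_2(k)\) occurs twice, because the binary digits of \(\kappa(k)\) are the
branch bits of the address, in the same order.  Hence the words
\[
        \Theta_\pm:=E_3^{-1}E_2E_1^{-1}\bigl((\pm\varepsilon P)\times\id\bigr)E_1
\]
have length \(L':=8dm+8T_0+L\) and satisfy
\[
        \Theta_\pm(k+u,s)=\bigl(\kappa(k)\ee_1\pm\varepsilon P(u),\,s\bigr).
\]

The function \(x\mapsto\Psi(x_1)\) has cost at most \(13T_1\) on \(I\times\R^{d-1}\).  Since \(R\)
is arbitrary, Lemma~\ref{lem:cost}(ii) shows that each of the two functions
\[
        k+u\longmapsto\Psi\bigl(\kappa(k)\pm\varepsilon p(u)\bigr)
        =\Psi(\kappa(k))\pm\varepsilon\lambda_kp(u)
\]
has cost at most \(13T_1+2L'\) on \(\Lambda+Q\).  Subtracting them, we find that
\(k+u\mapsto\lambda_kp(u)\) has cost at most \(26T_1+4L'\) there.

\emph{Step 2: localized seeds.}
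Let \(h\) be CPwL and supported in \(Q_0\), and put \(F=\sum_k\lambda_kh(\cdot-k)\).  On
\(\Lambda+Q\) we have \(F(k+u)=\lambda_kh(u)\).  Lemma~\ref{lem:span} and Step~1 give
\(\cost_{\Lambda+Q}(F)\le C_h(1+m+T_0+T_1)\).  Since \(F\) vanishes outside \(\Lambda+Q_0\),
Proposition~\ref{prop:extension} gives a bound of the same form for \(\cost(F)\).

\emph{Step 3: general seeds.}
Take a cube containing \(\supp f\) in its interior.  Triangulate it so that \(f\) is affine on each
simplex and every simplex has diameter less than \(\frac14\).  The nodal expansion writes \(f\) as
a finite sum \(\sum_\nu h_\nu(\cdot-x_\nu)\), where the \(x_\nu\) are interior vertices and each
\(h_\nu\) is CPwL on \(\R^d\) and supported in \(Q_0\).  Step~2 and Lemma~\ref{lem:cost}(i),(iii)
complete the proof.
\end{proof}

\section{Arithmetic in one register}
\label{sec:arithmetic}

We next show that the entries of long matrix products are readable in few steps.  Only scalar
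programs on finite sets occur in this section.

\subsection{Approximation and composition}

Let \(X\subset\R\) be finite.  A function \(\phi:X\to\R\) is \emph{approximable in \(T\) steps} if,
for every \(\varepsilon>0\), some scalar program of length at most \(T\) is regular on \(X\) and
has output within \(\varepsilon\) of \(\phi\) on \(X\).  The length does not depend on
\(\varepsilon\).

\begin{lemma}[Composition]
\label{lem:compose}
Let \(\phi:X\to\R\) be approximable in \(T\) steps.  If \(\psi:\phi(X)\to\R\) is approximable
(respectively, readable) in \(T'\) steps, then \(\psi\circ\phi\) is approximable (respectively,
readable) in \(T+T'\) steps.
\end{lemma}

\begin{proof}
Choose the program for \(\psi\) first.  Near each point of \(\phi(X)\), it is regular, with
constant branch bits and continuous output.  Precede it by a sufficiently accurate program for
\(\phi\).
\end{proof}

In the readable case, the identity \eqref{eq:readable} for \(\psi\circ\phi\) is exact, since it
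involves only branch bits.  The approximations made below therefore cause no error in the network.

\subsection{Digit sums and squares}

\begin{lemma}[Digit sums]
\label{lem:digits}
Let \(q\ge2\), \(B\ge1\) and \(X\subset\{0,\ldots,q^B-1\}\).  Write \(y=\sum_{i<B}\tau_iq^i\) in
base \(q\).  For arbitrary real functions \(w_i\), the function \(y\mapsto\sum_iw_i(\tau_i)\) is
the output of a scalar program of length at most \(qB\) that is regular on \(X\).  If \(q=2\), it
is also readable in \(B\) steps.
\end{lemma}

\begin{proof}
For \(i=B-1,\ldots,0\) and, for each \(i\), for \(\tau=q-1,\ldots,1\), use the step
\[
        y\longmapsto y-\tau q^i+\delta\bigl(w_i(\tau)-w_i(0)\bigr)
        \qquad\text{if }y>\tau q^i-\tfrac12 .
\]
Take \(\delta>0\) so small that the moduli of all the \(\delta\)-terms sum to less than
\(\frac12\).  The register then always differs by less than \(\frac12\) from the integer formed by
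the digits not yet removed.  Thus the program is regular, and the test \((i,\tau)\) succeeds
exactly when \(\tau_i=\tau\).  The register ends at \(\delta\sum_i(w_i(\tau_i)-w_i(0))\), and one
affine step gives the result.  For \(q=2\), the first \(B\) branch bits are the digits.
\end{proof}

The next lemma is the source of the nearly linear depth.  Each time a digit is removed, the
register is multiplied by a factor close to one.  To first order, this adds the product of that
digit with the digits that remain.

\begin{lemma}[Weighted sums of squares]
\label{lem:squares}
Let \(X\subset\{0,\ldots,2^B-1\}\), and let \(K_1,\ldots,K_J:X\to\{0,\ldots,2^p-1\}\) be affine
functions of the binary digits.  For all real \(w_1,\ldots,w_J\), the function
\(\sum_jw_jK_j^2\) is approximable in \(2B+Jp+1\) steps.
\end{lemma}

\begin{proof}
Let \(\rho>0\) be so small that \(t_j:=\sum_{l>j}\rho^{l-j}K_l<\frac12\) on \(X\) for every \(j\).
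By Lemma~\ref{lem:digits}, we can load \(\sum_j\rho^jK_j\) into the register in \(2B\) steps.  For
\(j=1,\ldots,J\) and, for each \(j\), for \(i=p-1,\ldots,0\), then use the step
\begin{equation}
\label{eq:square-step}
        y\longmapsto\bigl(1+\delta\,2^{i+1}w_j\rho^{-j}\bigr)\bigl(y-2^i\rho^j\bigr)+\delta\,4^iw_j
        \qquad\text{if }y>\bigl(2^i-\tfrac12\bigr)\rho^j .
\end{equation}

Write \(K_j=\sum_ib_{ji}2^i\).  For \(\delta=0\), the register before step \((j,i)\) is
\(\rho^j((K_j\bmod2^{i+1})+t_j)\).  Hence the program is regular, the branch bit is \(b_{ji}\), and
the register after the step is \(\rho^j((K_j\bmod2^i)+t_j)\).  The final value is zero.

Since \(X\) is finite, the same branches are taken, regularly, for all sufficiently small
\(\delta\).  The factors in \eqref{eq:square-step} are then positive, and the final value
\(y(\delta)\) is a polynomial in \(\delta\) with \(y(0)=0\).  At \(\delta=0\) every step has slope
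one in \(y\), so the chain rule gives
\[
\begin{aligned}
        y'(0)
        &=\sum_jw_j\sum_ib_{ji}\Bigl(4^i+2^{i+1}(K_j\bmod2^i)+2^{i+1}t_j\Bigr)\\
        &=\sum_jw_j\bigl(K_j^2+2t_jK_j\bigr).
\end{aligned}
\]
A last step divides by \(\delta>0\).  Since \(t_j\to0\) as \(\rho\to0\), we obtain any prescribed
accuracy by choosing first \(\rho\) and then \(\delta\) small enough.
\end{proof}

\subsection{Matrix products}

In this subsection, \(q\ge2\), the integer \(L\ge2\) is a power of two, and
\(y=\sum_{i<L}\tau_iq^i\) ranges over \(\{0,\ldots,q^L-1\}\).

\begin{proposition}[Integer product tree]
\label{prop:tree}
For \(0\le i<L\) and \(0\le\tau<q\), let \(G_i(\tau)\) be an \(N\times N\) matrix with nonnegative
integer entries and row sums less than \(2^p\), where \(p\ge1\) is an integer.  Then every real
affine function of the binary digits of the entries of
\[
        G_0(\tau_0)\,G_1(\tau_1)\cdots G_{L-1}(\tau_{L-1})
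\]
is readable, as a function of \(y\), in \(qL+7N^3pL\log_2L\) steps.
\end{proposition}

\begin{proof}
For \(0\le h\le\log_2L\), divide the factors into consecutive groups of \(2^h\), and multiply out
each group.  The entries of the \(L/2^h\) resulting matrices are less than \(2^{p2^h}\).  Let
\(y_h\) be the integer obtained by writing all these entries, in a fixed order, in consecutive
fields of \(p2^h\) bits.  It has \(N^2pL\) bits, for every \(h\).

The integer \(y_0\) is a sum of functions of the individual digits \(\tau_i\).  By
Lemma~\ref{lem:digits}, it is computed from \(y\) in \(qL\) steps.

The integer \(y_{h+1}\) is a fixed linear combination of \(N^3L/2^{h+1}\) products of two fields of
\(y_h\).  Use \(2KK'=(K+K')^2-K^2-K'^2\) for each product.  The three integers being squared are
linear in the binary digits of \(y_h\), and have at most \(p2^{h+1}\) bits.  By
Lemma~\ref{lem:squares}, the map \(y_h\mapsto y_{h+1}\) is approximable in
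\[
        2N^2pL+3N^3pL+1\le6N^3pL
\]
steps.

At the last level, the required function is readable in \(N^2pL\) steps by
Lemma~\ref{lem:digits}.  Lemma~\ref{lem:compose} combines these programs.
\end{proof}

Signs are handled by writing an integer matrix as \(G^+-G^-\), with \(G^\pm\) nonnegative, and
replacing it by
\begin{equation}
\label{eq:doubling}
        \begin{pmatrix}G^+&G^-\\G^-&G^+\end{pmatrix}.
\end{equation}
Products of such block matrices have the same form, and the difference of the two blocks is
multiplicative.

\begin{proposition}[Real matrix products]
\label{prop:real}
Let \(\mathcal A\) be a finite set of real \(N\times N\) matrices, whose entries generate a field
of transcendence degree \(r\) over \(\Q\).  For any choice of \(A_i(\tau)\in\mathcal A\), each
entry of \(A_0(\tau_0)\cdots A_{L-1}(\tau_{L-1})\) is readable in \(CL^{r+1}\log L\) steps, where
\(C\) depends only on \(\mathcal A\) and \(q\).
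\end{proposition}

\begin{proof}
Let \(\mathbb K\subset\R\) be this field, and let \(\xi=(\xi_1,\ldots,\xi_r)\) be a transcendence
basis.  Then \(\mathbb K\) has a finite basis \(\zeta_1=1,\zeta_2,\ldots,\zeta_g\) over
\(\Q(\xi)\).  Each \(A\in\mathcal A\) acts \(\Q(\xi)\)-linearly on \(\mathbb K^N\), and so has a
matrix of size \(gN\) in the basis \((\zeta_\nu\ee_l)\).  Multiply these finitely many matrices by
a common nonzero denominator \(\Delta\in\Z[\xi]\), so that their entries lie in the polynomial ring
\(\Z[\xi]\).  Separating positive and negative coefficients as in \eqref{eq:doubling} gives
matrices \(\widetilde A\) of size \(2gN\), whose entries are polynomials with nonnegative integer
coefficients.  Each entry of the original product is \(\Delta^{-L}\) times a fixed real linear
combination of the entries of
\[
        \widetilde G:=\widetilde A_0(\tau_0)\cdots\widetilde A_{L-1}(\tau_{L-1}),
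\]
evaluated at the real point \(\xi\).

There is an integer \(C'\), depending only on \(\mathcal A\), such that with \(E=C'L\) the entries
of \(\widetilde G\) have degree less than \(E\) in each variable and coefficients less than
\(2^E\).  The second bound follows by setting all variables equal to one and multiplying the
maximal row sums.

Now substitute \(2^{E^l}\) for \(\xi_l\), for \(l=1,\ldots,r\).  The monomial with exponents
\(\nu_1,\ldots,\nu_r<E\) becomes
\[
        2^{E(\nu_1+\nu_2E+\cdots+\nu_rE^{r-1})}.
\]
Thus an entry of \(\widetilde G\) becomes an integer whose binary expansion lists the coefficients
of that entry in disjoint fields of \(E\) bits.  The value of the entry at the real point \(\xi\)
is therefore a fixed real linear function of the binary digits of this integer.

The substitution is a ring homomorphism.  It turns each \(\widetilde A\) into a nonnegative integer
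matrix with row sums less than \(2^p\), where \(p=O(L^r)\).  When \(r=0\), there is nothing to
substitute and \(p=O(1)\).  Proposition~\ref{prop:tree} gives the result.
\end{proof}

\section{Refinement iterates}
\label{sec:main}

It remains to express \(a_n(k)\) as a matrix product controlled by the code of an address.  The
product formula is a form of the usual cascade.  Defining the digits by rounding avoids any need
for a tile or a complete digit set for \(M\).

\subsection{An address adapted to the dilation}

Fix \(n\ge1\), and let \(\Lambda\) be a lattice cube of order \(m=O(n)\) containing \(0\) and
\(\supp a_n\).  Choose a power of two \(L\ge\max\{n,2\}\), with \(L=O(n)\), such that
\(|M^{-L}k|<\frac12\) on \(\Lambda\).  For \(k\in\Lambda\), define
\[
        z_i:=\bigl\lfloor M^{-i}k+\tfrac12\one\bigr\rfloor\quad(0\le i\le L),
        \qquad
        \delta_i:=z_i-Mz_{i+1}\quad(0\le i<L),
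\]
where the floor is taken in each coordinate.  Then \(z_0=k\) and \(z_L=0\).  Moreover,
\(|\delta_i|\le\frac12(1+\|M\|)<2^{p-1}\) for an integer \(p\) depending only on \(M\).  Put
\(q=2^{dp}\).

\begin{lemma}[Dilation address]
\label{lem:address}
The cube \(\Lambda\) has an address of length \(dpL\) with code \(\kappa(k)=\sum_{i<L}\tau_iq^i\),
where \(\tau_i\) is the concatenation of the \(p\)-bit expansions of the coordinates of
\(\delta_i+2^{p-1}\one\).
\end{lemma}

\begin{proof}
The finitely many rounding errors \(\theta_i=M^{-i}k-z_i\) lie in
\([-\frac12,\frac12-\varepsilon)^d\) for some \(\varepsilon>0\).  The program has one stage for
each \(i=L-1,\ldots,0\).  Stage \(i\) starts at \(x=k-M^{i+1}z_{i+1}\), so that
\(M^{-i}x=\delta_i+\theta_i\).  For \(l=1,\ldots,d\) and, for each \(l\), for
\(\nu=p-1,\ldots,0\), subtract \(2^\nu M^i\ee_l\) from \(x\) if
\[
        (M^{-i}x)_l+2^{p-1}>2^\nu-\tfrac12-\varepsilon .
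\]
The left side is an integer plus \((\theta_i)_l\).  Equality therefore never occurs, and the test
succeeds exactly when that integer is at least \(2^\nu\).  Thus the branch bits are the stated
binary digits.

In the last step of the stage, also add \(2^{p-1}M^i\one\) on both branches.  The net translation
is \(-M^i\delta_i\), so the stage ends at \(k-M^iz_i\).  The first stage starts at \(k\), and the
last ends at \(0\).
\end{proof}

\begin{lemma}[Cascade formula]
\label{lem:cascade}
There is a finite set \(\Omega\subset\Z^d\) containing \(0\), depending only on \(M\) and a bound
for \(\supp c\), such that
\[
        a_n(k)=\bigl(A_0(\tau_0)\cdots A_{L-1}(\tau_{L-1})\bigr)_{00},\qquad k\in\Lambda,
\]
where the \(A_i(\tau)\) are matrices indexed by \(\Omega\), independent of \(k\), whose entries are
mask coefficients, \(0\) or \(1\).
\end{lemma}

\begin{proof}
Let \(c^{(i)}=c\) for \(i<n\), and let \(c^{(i)}_j=\ind[j=0]\) for \(n\le i<L\).  The substitution
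\(j_i=k_i-Mk_{i+1}\) in \eqref{eq:lattice-sum} gives
\[
        a_n(k)=\sum_{\substack{k_0,\ldots,k_L\in\Z^d\\k_0=k,\ k_L=0}}\ \prod_{i=0}^{L-1}
        c^{(i)}_{k_i-Mk_{i+1}} .
\]
Suppose that \(|j|\le R\) on \(\supp c\).  For a nonzero term,
\[
        |k_i-M^{-i}k|=\Bigl|\sum_{l<i}M^{l-i}j_l\Bigr|\le R':=R\sum_{l\ge1}\|M^{-l}\| .
\]
Hence \(\alpha_i:=k_i-z_i\) belongs to \(\Omega:=\{\alpha\in\Z^d:|\alpha|\le R'+\frac12\}\), and
\(\alpha_0=\alpha_L=0\).  Since \(k_i-Mk_{i+1}=\delta_i+\alpha_i-M\alpha_{i+1}\), the formula holds
with
\[
        A_i(\tau)_{\alpha\alpha'}:=c^{(i)}_{\delta+\alpha-M\alpha'},\qquad\alpha,\alpha'\in\Omega,
\]
where \(\delta\) is the vector encoded by \(\tau\).
\end{proof}

\subsection{The main theorem}

\begin{theorem}[Exact realization at width \(d+2\)]
\label{thm:main}
Let \(M\in\Z^{d\times d}\) be expansive, let \((c_j)_{j\in\Z^d}\) be a finitely supported real
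mask, and let \(r\) be the transcendence degree of \(\Q(c_j:j\in\Z^d)\) over \(\Q\).  Let
\(f:\R^d\to\R\) be compactly supported and CPwL.  Then there is a constant \(C\), depending only on
\(M\), \(c\) and \(f\), such that the operator \eqref{eq:V} satisfies
\[
        V^nf\in\Ups_{d+2,\;Cn^{r+1}\log(n+1)}(\ReLU;d,1),\qquad n\ge1 .
\]
In particular, for a binary refinement operator with algebraic mask,
\[
        V^nf\in\Ups_{3,\;Cn\log(n+1)}(\ReLU;1,1),\qquad n\ge1 .
\]
\end{theorem}

\begin{proof}
Use the address of Lemma~\ref{lem:address}, whose length is \(O(n)\).  The matrices in
Lemma~\ref{lem:cascade} belong to a finite set that is independent of \(n\), with entries in the
field generated by the mask.  By Proposition~\ref{prop:real}, we have \(a_n=\lambda\circ\kappa\) on
\(\Lambda\), where \(\lambda\) is readable in \(O(n^{r+1}\log(n+1))\) steps.
Theorem~\ref{thm:lattice} bounds the cost of \(\sum_ka_n(k)f(\cdot-k)\) by the same order.  By
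\eqref{eq:lattice-sum} and Lemma~\ref{lem:cost}(iii), this is also the cost of \(V^nf\).  Since
\(V^nf\) has compact support, Lemma~\ref{lem:cost}(iv) gives the network.
\end{proof}

\subsection{Matrix masks, forcing and approximation}

The argument also applies to the operators of \cite{lattice} when their data range over a finite
family.

\begin{corollary}[Stage-dependent matrix masks]
\label{cor:matrix}
Let \(V_0,V_1,\ldots\) be operators of the form \eqref{eq:V} with a common dilation and with
\(N\times N\) matrix masks taken from a finite family.  Let \(r\) be the transcendence degree of
the field generated by all their entries, and let \(f:\R^d\to\R^N\) be compactly supported and
CPwL.  Then \(V_{n-1}\cdots V_0f\) has an exact realization of width \(d+N+1\) and depth
\(O(n^{r+1}\log(n+1))\).  If each stage also adds a compactly supported CPwL forcing term from a
finite family, the same width suffices with depth \(O(n^{r+2}\log(n+1))\).
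\end{corollary}

\begin{proof}
Let \(c^{[i]}\) be the mask of \(V_i\).  Formula \eqref{eq:lattice-sum} holds with the ordered
products \(c^{[n-1]}_{j_{n-1}}\cdots c^{[0]}_{j_0}\).  Repeat the proof of
Lemma~\ref{lem:cascade} with \(c^{(i)}_j=(c^{[i]}_j)^\trans\) for \(i<n\), and with
\(\ind[j=0]\) times the identity for \(i\ge n\).  This exhibits \(a_n(k)^\trans\) as the \((0,0)\)
block of a product of matrices from a finite set.  Each component of \(V_{n-1}\cdots V_0f\) is
therefore a sum of \(N\) lattice sums of cost \(O(n^{r+1}\log(n+1))\).

With forcing terms \(B_i\), one adds the \(n\) functions \(V_{n-1}\cdots V_{i+1}B_i\), each of
which obeys the same bound.  Finally, use one accumulator \(s_\nu\) for each component, and apply
the shears in the variables \((x,s_\nu)\) one after another.  The result is a word on
\(\R^{d+N}\), which is realized as in Lemma~\ref{lem:cost}(iv).
\end{proof}

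For uniform approximation, the exponent can be made independent of the mask.

\begin{corollary}[Approximation of refinable functions]
\label{cor:approx}
In the setting of Theorem~\ref{thm:main}, suppose that \(\|V^nf-\phi\|_\infty=O(\gamma^n)\) for
some function \(\phi\) and some \(\gamma<1\).  For every integer \(\ell\ge2\), there is a ReLU
network of width \(d+2\) that approximates \(\phi\) within \(2^{-\ell}\) uniformly on \(\R^d\).
Its depth is \(O(\ell\log\ell)\) if the mask is algebraic, and \(O(\ell^2\log\ell)\) for every real
mask.
\end{corollary}

\begin{proof}
In the algebraic case, apply Theorem~\ref{thm:main} with \(n\) a sufficiently large fixed multiple
of \(\ell\).  In general, let \(\widehat V\) have the mask
\(\widehat c_j=2^{-Cn}\lfloor2^{Cn}c_j\rfloor\), which is supported in \(\supp c\).  If the integer
\(C\) is large enough, telescoping gives
\[
        \|V^nf-\widehat V^nf\|_\infty
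        \le n\,\|c-\widehat c\|_1\bigl(\|c\|_1+1\bigr)^{n-1}\|f\|_\infty\le2^{-n}.
\]
For the integer mask \(2^{Cn}\widehat c\), the matrices of Lemma~\ref{lem:cascade} have fixed size
and entries with \(O(n)\) bits.  By \eqref{eq:doubling} and Proposition~\ref{prop:tree}, the
coefficients of \(\widehat V^nf\) are readable in \(O(n^2\log n)\) steps.  Conclude as in
Theorem~\ref{thm:main}.
\end{proof}

\section{Optimality of the width}
\label{sec:optimal}

We return to the binary case.  The B-spline masks show that the step from width two to width three
can reduce the required depth from exponential to linear.

\subsection{Linear depth for B-spline masks}

The B-spline mask of order \(q\ge1\) is \(c_j=2^{1-q}\binom qj\).  By \eqref{eq:lattice-sum},
\begin{equation}
\label{eq:spline}
        \sum_ka_n(k)z^k
        =\prod_{i=0}^{n-1}2^{1-q}\bigl(1+z^{2^i}\bigr)^q
        =2^{n(1-q)}\,\frac{(1-z^{2^n})^q}{(1-z)^q}.
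\end{equation}

\begin{proposition}[B-spline masks]
\label{prop:spline}
For a B-spline mask of any order and any compactly supported CPwL seed \(f\), there is \(C\) such
that \(V^nf\in\Ups_{3,Cn}(\ReLU;1,1)\) for all \(n\ge1\).
\end{proposition}

\begin{proof}
By \eqref{eq:spline}, the sequence \(a_n\) is supported on the \(q\) blocks
\(j2^n+\{0,\ldots,2^n-1\}\), \(0\le j<q\), and is a polynomial of degree less than \(q\) on each.
Translate each block to the origin and use the binary address, whose code is \(\kappa(k)=k\).  By
Theorem~\ref{thm:lattice} and Lemma~\ref{lem:cost}, it suffices to show that a real polynomial of
degree less than \(q\) is readable on \(\{0,\ldots,2^n-1\}\) in \(O(n)\) steps.

Let \(y_l\) list \(y,y^2,\ldots,y^l\) in fields of \(qn\) bits, so that \(y_1=y\).  For \(l<q\),
the integer \(y_{l+1}\) is a linear combination of \(l+1\) products of two factors, each factor
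being a field of \(y_l\) or the constant \(1\).  By Lemma~\ref{lem:squares}, the map
\(y_l\mapsto y_{l+1}\) is approximable in \(O(n)\) steps.  The polynomial is affine in the binary
digits of \(y_q\), so Lemmas~\ref{lem:digits} and~\ref{lem:compose} apply.
\end{proof}

\subsection{Lower bounds}

\begin{proposition}[Width two is not enough]
\label{prop:lower}
Let \(V\) have the mask \(\frac14(1,3,3,1)\), supported on \(\{0,1,2,3\}\), and let
\(f(t)=[1-|t-1|]_+\).  If \(V^nf\in\Ups_{W,D}(\ReLU;1,1)\), then \(D\ge n/\log_2(W+1)\).  If
\(W\le2\), then
\[
        D\ge c\,\frac{2^{n/2}}{\sqrt n}
\]
for an absolute constant \(c>0\).
\end{proposition}

\begin{proof}
The function \(V^nf\) is the linear interpolant of the values \(a_n(k)\) at the points
\((k+1)2^{-n}\).  By \eqref{eq:spline}, we have \(a_n(k)=4^{-n}\binom{k+2}2\) for
\(-1\le k<2^n\).  The slopes of \(V^nf\) on \([0,1]\) are therefore
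\begin{equation}
\label{eq:slopes}
        j\,2^{-n},\qquad j=1,\ldots,2^n .
\end{equation}
A hidden layer of width \(W\) cuts each interval on which the preceding layer is affine into at
most \(W+1\) pieces.  Hence \((W+1)^D\ge2^n\), which is the usual counting bound
\cite{telgarsky,liwang,lattice}.

Now let \(W\le2\), and pad the layers to width two.  Away from finitely many points, the derivative
of the network is
\[
        w^\trans\Delta_DA_D\cdots\Delta_1A_1,
\]
where \(w\) and the \(A_i\) are the weights, and each \(\Delta_i\) is a diagonal \(2\times2\)
matrix with entries in \(\{0,1\}\).  If the derivative is nonzero, every \(\Delta_i\) is the
identity, \(\ee_1\ee_1^\trans\) or \(\ee_2\ee_2^\trans\).  Cutting the product at the factors of
rank one writes it as a product of scalars.  Between two consecutive cuts all \(\Delta_i\) are the
identity, so each scalar is determined by its two ends.  An end is the input, the output, or one of
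the \(2D\) neurons.

It follows that all nonzero slopes lie in a subgroup of \(\R^\times\) generated by at most
\(\binom{2D+2}2\le6D^2\) elements.  By \eqref{eq:slopes}, this subgroup contains every prime up to
\(2^n\), as a quotient of two slopes.  The primes are multiplicatively independent, so \(6D^2\) is
at least their number.  By Chebyshev's estimate, that number is at least a constant multiple of
\(2^n/n\).
\end{proof}

\begin{remark}
In any dimension, the width in Theorem~\ref{thm:main} is at most one more than necessary.  We
recall the argument of \cite{johnson}.  A network of width at most \(d\) on \(\R^d\) is a locally
uniform limit of nonconstant affine functions composed with homeomorphisms of \(\R^d\), as one sees
by padding to width \(d\), perturbing the weights and using leaky ReLUs.  It therefore attains its
extrema over any closed ball on the boundary.  If it has compact support, it is zero.
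\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The width needed to realize refinement iterates exactly in polynomial depth does not depend on the
mask or on the seed.  In the binary case, the least width that works for all data is three, and for
algebraic masks it is attained with depth \(O(n\log n)\).  Invertibility makes it unnecessary to
control the computation near the digit seams.  This allows the cascade to be evaluated as an
integer computation, in the order of a balanced tree, inside one register.

Three questions are not settled here.  We do not know whether the factor \(\log n\) can be removed
for all algebraic masks, at width three or at any width independent of the mask.  We do not know
whether exact realization at width three requires an exponent that grows with the transcendence
degree.  Finally, the small parameters in Lemma~\ref{lem:squares} lead to large weights, and it
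would be useful to have the same depth with bounded weights, as is possible for wider networks
\cite{lattice}.

\end{document}
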